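# Near-Optimal Quantum Algorithms for Anomaly Detection with the Local Outlier Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Outlier Factor (LOF) detects anomalies by comparing the density at a point with the densities at its $k$ nearest neighbors. For $m$ points in dimension $n$, Guo et al. gave a quantum LOF algorithm with running time $O(km^{3/2}\log(mn)/\varepsilon^2)$. We reduce this to $\tilde O(m\sqrt{kT}/\varepsilon^2)$, where $T$ counts the points scoring near or above the threshold. For data without ties at the $k$-distance, a second algorithm estimates all $m$ scores to constant accuracy with $\tilde O(m^{3/2}/\sqrt k)$ distance evaluations, a cost that falls as $k$ grows. For algorithms that access the data through distances, we prove that $m\sqrt{kT}$ is optimal when ties are allowed. On tie-free metric data, $\min\{m\sqrt{kT},m^{3/2}/\sqrt k\}$ is optimal up to a factor $m^{o(1)}$.

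## I. Introduction

Quantum search [1] and amplitude estimation [2] accelerate many tasks in machine learning. They apply naturally to methods whose main expense is comparing pairs of data points.

The LOF algorithm of Breunig et al. [3] is such a method. It needs no labels, and it flags a point when its surroundings are much sparser than those of its neighbors. A direct implementation evaluates all pairwise distances.

Several quantum algorithms address this and related problems. In 2013, Aïmeur, Brassard and Gambs [4] used $k$-minimum finding [5] to build the neighborhood graph with $\tilde O(\sqrt k\,m^{3/2})$ distance evaluations. In 2018, Liu and Rebentrost [6] treated anomaly detection by kernel methods. In 2023, Guo et al. [7] gave a quantum LOF algorithm with running time $O(km^{3/2}\log(mn)/\varepsilon^2)$, assuming neighborhoods of size $O(k)$ and bounded density ratios. Inserting the graph construction of [4, 5] lowers its factor $k$ to $\sqrt k$, and we know of no better earlier bound. For density peak clustering, Magano et al. [8] evaluated neighbors on demand, and in 2026 Sousa and Magano [9] added quantum estimation of the densities.

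In this paper we avoid building the neighborhood graph. Our first algorithm scores a single point at essentially the cost of one neighborhood, and searches over these scores. Our second algorithm computes $k$-distances only at about $m/k$ random landmarks. Subsampling is familiar in classical outlier detection [10]; here it approximates every score of the full data set with a worst-case guarantee. Table I summarizes the results, which are stated as Theorems 1–3.

**Table I.** Distance evaluations for constant accuracy and bounded density ratios. Logarithms are omitted, and $\eta>0$ is any constant.

| Data | Ref. [7] | With [4, 5] | This paper | Lower bound (this paper) |
|---|---|---|---|---|
| Ties allowed | $km^{3/2}$ | $\sqrt k\,m^{3/2}$ | $m\sqrt{kT}$ | $m\sqrt{kT}$ |
| Tie-free | $km^{3/2}$ | $\sqrt k\,m^{3/2}$ | $\min\{m\sqrt{kT},m^{3/2}/\sqrt k\}$ | $m^{-\eta}\min\{m\sqrt{kT},m^{3/2}/\sqrt k\}$ |

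Section II recalls the LOF algorithm. Section III gives the quantum algorithms, Sec. IV proves the lower bounds, and Sec. V concludes.

## II. Review of the LOF algorithm

### A. Definitions

Let $X$ consist of $m$ distinct points of a metric space, identified with their indices, and let $1\le k<m$.

**Definition 1** ($k$-distance and neighborhood). The $k$-distance $r(x)$ is the $k$th smallest of the distances $d(x,y)$, $y\ne x$. Put $N(x)=\{y\ne x:d(x,y)\le r(x)\}$ and $n_x=|N(x)|$. The data are *tie-free* if $n_x=k$ for all $x$.

**Definition 2** (reachability). The reachability distance is $\rho(x,y)=\max\{r(y),d(x,y)\}$. Its average over $y\in N(x)$ is $R(x)$. The local reachability density is $1/R(x)$.

**Definition 3** (local outlier factor).
$$\mathrm{LOF}(x)=R(x)J(x),\qquad J(x)=\frac1{n_x}\sum_{y\in N(x)}\frac1{R(y)}.$$

As in [7], we are given a bound $E\ge1$ on the ratios $R(x)/R(y)$ with $y\in N(x)$.

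**Lemma 1.** If $y\in N(x)$, then
$$r(x)/2\le\rho(x,y)\le2r(x),\qquad 1/R(y)\le 8E\,J(x).$$
In particular, $r(x)/2\le R(x)\le 2r(x)$.

*Proof.* The closed ball of radius $r(y)$ about $y$ holds at least $k+1$ points, so $r(x)\le d(x,y)+r(y)\le2\rho(x,y)$. In the same way, $r(y)\le d(x,y)+r(x)\le2r(x)$. This proves the first claim. It follows that $R(y)\le4r(x)\le8R(x)$ for every neighbor $y$, so $J(x)\ge1/(8R(x))$. Finally, $1/R(y)\le E/R(x)\le 8EJ(x)$. ∎

### B. LOF algorithm

The classical algorithm computes $N$, $R$ and $\mathrm{LOF}$ in turn, and compares each score with a threshold $\delta$. At accuracy $0<\varepsilon\le1/2$, the *detection problem* is to output a set $F$ with
$$\{x:\mathrm{LOF}(x)\ge\delta\}\subseteq F\subseteq\{x:\mathrm{LOF}(x)\ge(1-\varepsilon)\delta\}.\tag{1}$$
Let $T$ be the size of the right-hand set, or $1$ if that set is empty. Our algorithms do not need to know $T$. All scores lie in $[1/8,E]$, so for constant $E$ relative error is equivalent to the additive error used in [7].

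## III. Quantum LOF algorithms

Put $\zeta=\varepsilon/100$. The notation $\tilde O$ hides polylogarithmic factors in all parameters. Numbers occupy polylogarithmically many bits, enough to make arithmetic rounding negligible.

**Definition 4** (distance routine). A distance routine of accuracy $\gamma\ge0$ and time $\tau$ is a quantum circuit that, given $x,y$, outputs $\hat d(x,y)$ within $\gamma$ of $d(x,y)$ with probability at least $2/3$. It *resolves* the data if, for every $x$,
$$\gamma\le\zeta r(x)/2,\qquad d(x,z)>r(x)+4\gamma\quad\text{for all }z\notin N(x)\cup\{x\}.\tag{2}$$

We assume (2) throughout this section. An exact routine, with $\gamma=0$, resolves every data set.

For points of $\mathbb R^n$ in a QRAM with oracle $O_X:|i,j,0\rangle\mapsto|i,j,x^i_j\rangle$, exact distances (stored as their squares) take time $\tilde O(n)$. Steps (1.1)–(1.5) of [7] instead estimate the normalized distance $\|x-y\|/(\sqrt nC)$ in time $\tilde O(1/\gamma)$, where $C$ bounds coordinate differences. By *the setting of* [7] we mean this routine with $\gamma=\Theta(\varepsilon)$ and $E=O(1)$.

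In that setting, the first condition in (2) follows from assumption (31) of [7]. The second is not stated there, but the error analysis in its Eq. (30) takes the neighborhoods to be found correctly. Some such condition is necessary for a running time polylogarithmic in $n$. Take $k=1$ and the five points $c(1,\dots,1)$ with $c\in\{0,1,4,7,9\}$. The middle point has score $9/4$. Lowering any one of its coordinates to $3$ changes the score to $3-o(1)$, and detecting this takes $\Omega(\sqrt n)$ queries [11].

We use two tools.

- **Amplitude amplification** [2]. Given a circuit and $\pi_0>0$, $\tilde O(\pi_0^{-1/2})$ uses of it either return a sample of its output conditioned on acceptance, or report failure. Failure has negligible probability if the circuit accepts with probability at least $\pi_0$.
- **Mean estimation** [12]. Given a circuit sampling a real variable $Y$ of unknown standard deviation $\sigma$, $\tilde O(u)$ uses of it estimate $\mathbb EY$ within $\sigma/u$ with high probability. Thus if $0\le Y\le V\,\mathbb EY$, relative error $\zeta$ takes $\tilde O(\sqrt V/\zeta)$ uses.

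Subroutines are run coherently, with measurements deferred. At logarithmic cost, each can be given an inverse polynomial error probability $\xi$. Its unitary is then within $O(\sqrt\xi)$ in operator norm of one whose output always meets the specification. These differences add over the calls, so we analyze the error-free versions. In particular, $\hat d$ may be random but is always within $\gamma$ of $d$.

> **Algorithm 1** (any data; Secs. A–C)
>
> 1. Build a circuit that estimates $r(x)$ and samples a neighbor of $x$.
> 2. Use it to sample variables with means close to $R(x)$ and $1/R(x)$.
> 3. Test scores by mean estimation, and search for the points that pass.
>
> **Algorithm 2** (tie-free data; Sec. D)
>
> 1. Find an approximate neighborhood boundary for every point.
> 2. Compute the $k$-distances of random landmarks.
> 3. Estimate every $R(x)$, and then every $J(x)$, from the landmarks.

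### A. Quantum process of sampling the $k$-distance neighborhood

We need a form of quantum enumeration that tolerates random answers on borderline inputs. Related procedures appear in [5, 13].

**Lemma 2.** Consider a quantum test on $\{1,\dots,m\}$. Let $A$ be the set of indices it always accepts, and $A'$ the set it accepts with positive probability. For an integer $1\le B\le2m$, a procedure $\mathrm{Scan}(B)$ uses $\tilde O(\sqrt{mB})$ tests and returns $F\subseteq A'$ with $|F|\le B$. If $|F|<B$, then $F\supseteq A$.

*Proof.* Put $w=\lceil m/B\rceil$. On an interval of at most $w$ indices, amplitude amplification with $\tilde O(\sqrt w)$ tests either finds a member of $A'$ or certifies that the interval misses $A$.

Move a pointer from left to right, searching the next $w$ indices each time. On failure, skip them. On success we hold some $y\in A'$, together with an unchecked interval $I$ running from the pointer to just before $y$. Search the left half of $I$, rounded up. If this fails, delete that half from $I$. If it succeeds, replace $y$ by the new index and keep only the part of $I$ before it. After $O(\log m)$ searches $I$ is empty. Report $y$ and move the pointer past it.

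Stop after $B$ reports or at the end of the list. No member of $A$ is passed without being reported, and there are at most $B$ skips and $B$ reports. ∎

#### 1. Step details

(1.1) Call a possible output value $\theta$ of the distance routine *high* if $\mathrm{Scan}(k)$, with the test "$y\ne x$ and $\hat d(x,y)\le\theta$", returns $k$ points. Otherwise call it *low*. The largest value is high, and we adjoin a low value $-\infty$. Bisection finds a value declared high whose predecessor was declared low. Output it as $\hat r(x)$.

(1.2) Draw $y$ uniformly, and amplify the event "$y\ne x$ and $\hat d(x,y)\le\hat r(x)+2\gamma$".

#### 2. Complexity analysis

Since $\hat r(x)$ was declared high, $r(x)\le\hat r(x)+\gamma$. If $r(x)<\hat r(x)-\gamma$, then $k$ points would always pass the test at the predecessor, which could not have been declared low. Hence $|\hat r(x)-r(x)|\le\gamma$.

By (2), the event in step (1.2) is therefore exactly $y\in N(x)$. It has probability at least $k/m$, and the step returns a uniform neighbor. The two steps take time $\tilde O(\tau\sqrt{mk})$.

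### B. Quantum process of sampling the local reachability density

Estimating $R(y)$ accurately inside a second mean estimation would cost a factor $\varepsilon^{-2}$. We instead sample its reciprocal through a geometric series, a standard Monte Carlo device [14]. Lemma 1 makes the series converge quickly on every data set. A multilevel approach to general nested means is given in [15].

#### 1. Step details

(2.1) Given $x$, draw a uniform $y\in N(x)$ and output $Y_x=\max\{\hat r(y),\hat d(x,y)\}$.

(2.2) Fix $\ell=O(\log(1/\zeta))$ with $(6/7)^\ell\le\zeta$. Given $x$, compute $b=3\hat r(x)$, draw fresh independent copies $Y_x^{(i)}$, and output
$$Z_x=\frac1b\sum_{l=0}^{\ell-1}\prod_{i=1}^{l}\Big(1-\frac{Y_x^{(i)}}b\Big).$$

#### 2. Complexity analysis

Both steps take time $\tilde O(\tau\sqrt{mk})$. By (2) and Lemma 1,
$$\max\{\hat r(y),\hat d(x,y)\}=(1\pm\zeta)\rho(x,y)\qquad(y\in N(x)).\tag{3}$$
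Thus $\mu:=\mathbb EY_x=(1\pm\zeta)R(x)$, and $0.49r(x)\le Y_x\le2.01r(x)$.

We also have $2.99r(x)\le b\le3.01r(x)$. Every factor $1-Y_x^{(i)}/b$ therefore lies in $[0,6/7]$, and $0\le Z_x\le7/b$. By independence,
$$\mathbb E[Z_x\mid b]=\frac{1-(1-\mu/b)^\ell}{\mu}\in\Big[\frac{1-\zeta}\mu,\frac1\mu\Big].$$
Using $R(x)\le2r(x)$, we conclude that
$$0\le Z_x\le5/R(x),\qquad\mathbb EZ_x=(1\pm2\zeta)/R(x).\tag{4}$$

### C. Quantum process of finding the anomalies

#### 1. Step details

(3.1) Let $W_x=Z_y$ for a uniform $y\in N(x)$. Estimate $\mathbb EY_x$ and $\mathbb EW_x$ to relative error $\zeta$.

(3.2) Accept $x$ if the product of the estimates is at least $(1-\varepsilon/2)\delta$.

(3.3) With this test, run $\mathrm{Scan}(B)$ for $B=1,2,4,\dots$. Output the first returned set of size less than $B$.

#### 2. Complexity analysis

By (4) and Lemma 1, $\mathbb EW_x=(1\pm2\zeta)J(x)$ and $0\le W_x\le40EJ(x)$. Also $0\le Y_x\le5\,\mathbb EY_x$. Step (3.1) thus takes time $\tilde O(\tau\sqrt{Emk}/\varepsilon)$.

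The product of the estimates is $(1\pm6\zeta)\mathrm{LOF}(x)$. The test therefore accepts whenever $\mathrm{LOF}(x)\ge\delta$, and rejects whenever $\mathrm{LOF}(x)<(1-\varepsilon)\delta$. By Lemma 2, step (3.3) stops with $B\le2T$, uses $\tilde O(\sqrt{mT})$ tests, and returns a set satisfying (1).

### D. Quantum process of obtaining all scores of tie-free data

Now suppose that $n_x=k$ for all $x$. For a sufficiently large constant $K$, put
$$s=\Big\lceil\frac{KEm\log m}{k\zeta^2}\Big\rceil,\qquad\beta=\frac{\zeta}{24E}.$$
If $s\ge m$, compute every $\hat r(x)$, list every $N(x)$ by Lemma 2, and evaluate the definitions directly. By (3), this gives relative error at most $3\zeta$ in time $\tilde O(\tau\sqrt k\,m^{3/2})$. Assume from now on that $s<m$, which implies $\beta k\ge1$.

#### 1. Step details

(4.1) For each $x$, order the possible *keys* $(\hat d(x,y),y)$ lexicographically, and put
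$$\Phi_x(\theta)=\sum_{y\ne x}\Pr[(\hat d(x,y),y)\le\theta].$$
Find and store a key $\theta_x$ with
$$(1-3\beta)k\le\Phi_x(\theta_x)<(1-\beta)k.\tag{5}$$
We say that $y\ne x$ *passes for $x$* if a fresh run of the distance routine gives it a key at most $\theta_x$.

(4.2) Draw independent uniform landmarks $y_1,\dots,y_s\in X$. Compute each $\hat r(y_i)$ by step (1.1), and store the landmarks and these values in QRAM.

(4.3) For each $x$, consider the following variable. Pick a uniform landmark $y$. Output $\max\{\hat r(y),\hat d(x,y)\}$ if $y$ passes for $x$, and $0$ otherwise. Estimate the mean to relative error $\zeta$, multiply by $m/k$, and store the result as $\hat R(x)$.

(4.4) Repeat step (4.3) with the output $1/\hat R(y)$ to obtain $\hat J(x)$. Return $\hat R(x)\hat J(x)$.

#### 2. Complexity analysis

Step (4.1) is an approximate quantile computation, as in [16]. Mean estimation of an indicator, with $\tilde O(\sqrt{m/k}/\beta)$ calls, gives $\Phi=\Phi_x(\theta)$ within $\beta\sqrt{k\Phi}/4$. Call $\theta$ low if the estimate is below $(1-3\beta/2)k$, and high otherwise. The answer is low whenever $\Phi\le(1-2\beta)k$, and high whenever $\Phi\ge(1-\beta)k$. Bisection finds a low key whose successor is high. A single key contributes at most $1\le\beta k$ to $\Phi_x$, so this low key satisfies (5).

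Let $\alpha_x(y)$ be the probability that $y$ passes for $x$. By (2), every possible key of a neighbor precedes every possible key of a non-neighbor. If a non-neighbor could pass, all $k$ neighbors would always pass, contradicting (5). Hence
$$\alpha_x=0\text{ outside }N(x),\qquad\sum_{y\in N(x)}(1-\alpha_x(y))\le3\beta k.$$

Let $f$ be either $\rho(x,\cdot)$ or $1/R(\cdot)$, and let $\bar f$ be its average on $N(x)$. Lemma 1 gives $f\le8E\bar f$ on $N(x)$. The choice of $\beta$ then yields
$$(1-\zeta)k\bar f\le\sum_{y}\alpha_x(y)f(y)\le k\bar f.$$
The landmarks are independent of the keys $\theta_x$. We may therefore apply the multiplicative Chernoff bound to the variables $\alpha_x(y_i)f(y_i)\in[0,8E\bar f]$, with failure probability $2\exp(-\Omega(\zeta^2sk/(Em)))$. With probability at least $0.99$, all $2m$ pairs $(x,f)$ satisfy
$$\frac mk\cdot\frac1s\sum_{i=1}^s\alpha_x(y_i)f(y_i)=(1\pm2\zeta)\bar f.\tag{6}$$

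Equations (3) and (6) give $\hat R=(1\pm5\zeta)R$. It follows that $1/\hat R=(1\pm6\zeta)/R$ and $\hat J=(1\pm10\zeta)J$. Every returned score has relative error at most $16\zeta$, so comparison with $(1-\varepsilon/2)\delta$ also solves (1).

By (6), each variable in steps (4.3) and (4.4) is at most $O(Em/k)$ times its mean. The resulting costs appear in Table II.

### E. The total complexity

**Table II.** Running times, omitting $\tau$ and logarithms.

| Steps | Complexity |
|---|---|
| (1.1)–(2.2), one sample | $\sqrt{mk}$ |
| (3.1)–(3.2), one point | $\sqrt{Emk}/\varepsilon$ |
| (3.3) | $m\sqrt{EkT}/\varepsilon$ |
| (4.1) | $Em^{3/2}/(\varepsilon\sqrt k)$ |
| (4.2) | $Em^{3/2}/(\varepsilon^2\sqrt k)$ |
| (4.3)–(4.4) | $\sqrt E\,m^{3/2}/(\varepsilon\sqrt k)$ |

We have proved the following two theorems. Both assume a distance routine of time $\tau$ that resolves the data, and both algorithms succeed with probability at least $2/3$.

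**Theorem 1.** For any metric data, with no bound on the neighborhood sizes, the detection problem can be solved in time
$$\tilde O\big(\tau\,m\sqrt{EkT}/\varepsilon\big).$$

**Theorem 2.** For tie-free metric data, all $m$ scores can be estimated to relative error $\varepsilon$, and the detection problem solved, in time
$$\tilde O\Big(\tau\,m^{3/2}\min\Big\{\sqrt k,\ \frac{E}{\varepsilon^2\sqrt k}\Big\}\Big).$$

In the setting of [7], Theorem 1 gives time $\tilde O(m\sqrt{kT}/\varepsilon^2)$, which is still polylogarithmic in $n$. Up to logarithms, this saves a factor $\sqrt{km/T}$ over [7].

For tie-free data and constant $E$ and $\varepsilon$, running the two algorithms side by side uses
$$\tilde O\big(\min\{m\sqrt{kT},\,m^{3/2}/\sqrt k\}\big)\le\tilde O\big(m^{5/4}T^{1/4}\big)$$
distance evaluations for every $k$.

## IV. Lower bounds

**Theorem 3.** Let $\varepsilon=1/100$ and $E=3$, let $m$ be sufficiently large, and let $1\le k\le m/16$ and $1\le T\le m$. Suppose that the right-hand set in (1) is promised to have at most $T$ points. Bounded-error quantum algorithms for the detection problem obey the following bounds.

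(a) For $\delta=1.4$ and Euclidean data with all $n_x\le2k$, they need $\Omega(m\sqrt{kT})$ queries to exact distances.

(b) For $\delta=1.99$, tie-free metric data, and any fixed $\eta>0$, they need
$$\Omega\big(m^{-\eta}\min\{m\sqrt{kT},\,m^{3/2}/\sqrt k\}\big)$$
queries to exact distances.

(c) For $\delta=1.4$, $k=T=1$ and $m$ divisible by $9$, they need $\Omega(m)$ queries to $O_X$. This holds for data in the setting of [7] with all $n_x\le2$.

Write $Q$ for bounded-error quantum query complexity. We use two known facts.

- **Adversary bound** [17]. Suppose a relation gives each $0$-input at least $u$ partners among the $1$-inputs, at most $l$ of which differ from it at any one position. Suppose the same holds for $1$-inputs with $u',l'$. Then $Q=\Omega(\sqrt{uu'/(ll')})$.
- **Composition and direct sum** [18, 19]. For partial Boolean functions $f,g$, computing $T$ independent copies of $f\circ(g,\dots,g)$ takes $\Omega(T\,Q(f)Q(g))$ queries.

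By the first fact, distinguishing weight $\kappa$ from weight $\kappa-1$ on $w$ bits takes $\Omega(\sqrt{\kappa(w-\kappa+1)})$ queries. For $k/2\le\kappa\le k$ and $w\ge m/2$, this is $\Omega(\sqrt{mk})$. For $\kappa=1$ it is the $\Omega(\sqrt w)$ bound for unique search.

### A. Data with ties

*Proof of Theorem 3(a).* Put $T'=\min\{T,\lfloor m/4\rfloor\}$. Take $T'$ batches of $\lfloor m/(4T')\rfloor$ *test points* and a *cluster* of $k+1$ points. The remaining points, at least $m/2$ of them, form a *pool*, which we divide into groups of sizes between $k+1$ and $2k+1$. Each test point $x$ has a hidden bit string $z_x$, indexed by the pool, of weight $k$ or $k-1$.

Squared distances are $1$ inside the cluster. For all other pairs they are $4+l(x,y)/(100m)$, where $l$ equals

- $0$ inside a pool group;
- $1$ between a test point $x$ and a pool point $y$ with $z_x(y)=1$;
- $2$ between a test point and the cluster;
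- $3$ otherwise.

These distances are Euclidean. Indeed, consider the matrix with entries $2-d(x,y)^2/2$. Without the $l$ terms its smallest eigenvalue is $1/2$, and those terms have operator norm at most $3/200$. It is thus a Gram matrix, and its vectors have the prescribed distances.

The neighbors of a cluster point are the other cluster points, so $r=R=1$ there. The neighbors of a pool point are the rest of its group, so $r=R=2$ there. All these points have score $1$.

If $|z_x|=k$, then $N(x)$ consists of $k$ pool points and $\mathrm{LOF}(x)<1.01$. If $|z_x|=k-1$, it consists of $k-1$ pool points and the whole cluster, so
$$\mathrm{LOF}(x)\ge\frac{(k-1)+2(k+1)}{2k}>\frac32.$$
All density ratios are below $3$.

Promise that each batch has at most one string of weight $k-1$. Detection then solves $T'$ copies of unique search composed with the weight problem. Each distance depends on at most one hidden bit, so $\Omega(T'\sqrt{m/T'}\sqrt{mk})=\Omega(m\sqrt{kT})$ queries are needed. ∎

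### B. A hard search problem with overlapping terms

In the tie-free construction, one hard bit will control a block of about $k$ points. There is room for only about $m/k$ such bits, and the test points must share them. The next lemma supplies a search problem that stays hard under this sharing.

**Lemma 3.** For every $\eta>0$ there are constants $t\ge2$ and $M_0$ with the following property. For each integer $M\ge M_0$ there is a family of at most $M^2$ *terms*, each a $t$-subset of a set of at most $M$ Boolean variables, such that $\Omega(M^{1-\eta})$ quantum queries are needed to distinguish these cases:

- every term contains at most $t/2$ ones;
- one term consists of ones, and every other term contains at most $t/2$ ones.

The proof plants a codeword on an edge of a hypergraph. The use of orthogonal arrays with slowly varying weights follows Belovs and Rosmanis [20]. The comparison of input distributions in the Fourier basis is close to Belovs [21]. We construct the weights by iterating a proximal map, whose stability is a classical property [22].

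*Proof.* Fix an integer $a\ge\max\{12,8/\eta\}$, and put
$$t=16a^3,\qquad j=4a^2+2,\qquad p=\lfloor M^{1-7/a}\rfloor.$$
Constants may depend on $a$, and $M$ is large. Call a set *small* if it has at most $p^{1-1/a}$ elements.

**Step 1: the hypergraph.** Let $V$ consist of $t$ parts of size $p$. Draw $p^2$ independent edges, each with one uniform vertex from every part. With probability $1-o(1)$:

(i) any two edges share at most four vertices;

(ii) for every small $S\subseteq V$, at most $|S|$ edges meet $S$ in $4a$ or more vertices.

Property (i) fails with probability at most $p^4\cdot2^tp^{-5}$. For (ii), an edge meets a given small set in at least $4a$ vertices with probability at most $2^tp^{-4}$. The failure probability is thus at most $\sum_{s\ge1}(tp)^sp^{2s}(2^tp^{-4})^s=o(1)$. Fix a hypergraph with both properties.

**Step 2: the weights.** Put $L=t^2p^{1/a}$. We construct numbers $g_e(S)$, for edges $e$ and sets $S\subseteq V$, such that
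$$g_e(\emptyset)=1,\qquad g_e(S)=0\ \text{ if $S$ is small and }|e\cap S|\ge j,\tag{7}$$
$$\sum_e\big(g_e(S)-g_e(S')\big)^2\le a^2L\quad\text{if }|S\triangle S'|\le1.\tag{8}$$

For $w\in[0,1]^V$, write $w(e)=\sum_{v\in e}w_v$. Let $\lambda$ be the unique minimizer, over $\lambda\ge0$, of
$$\frac L2\|\lambda-w\|_2^2+\frac12\sum_e(\lambda(e)-4a)_+^2.$$
Define $h_e(w)=(\lambda(e)-4a)_+$ and the residual $w'=w-\lambda$. The optimality conditions read
$$\lambda_v=\Big(w_v-\frac1L\sum_{e\ni v}h_e\Big)_+.$$
Hence $0\le\lambda\le w$ and $\|w'\|_1\le(t/L)\sum_eh_e$.

Suppose that $w$ has small support, and let $S_\theta=\{v:w_v>\theta\}$. Convexity and (ii) give
$$\sum_eh_e\le\sum_e(w(e)-4a)_+\le\int_0^1\sum_e(|e\cap S_\theta|-4a)_+\,d\theta\le t\|w\|_1.$$
For such $w$, therefore,
$$\|w'\|_1\le p^{-1/a}\|w\|_1.\tag{9}$$

Next take any two inputs $w$, and let $\Delta$ denote differences between them. At each minimizer, the directional derivative toward the other minimizer is nonnegative. Adding the two inequalities gives
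$$\sum_e\Delta h_e\,\Delta\lambda(e)\le L\langle\Delta w',\Delta\lambda\rangle.$$
The left side is at least $\|\Delta h\|_2^2$, because $z\mapsto(z-4a)_+$ is nondecreasing and $1$-Lipschitz. Expanding $\Delta w=\Delta w'+\Delta\lambda$ now yields
$$\|\Delta w'\|_2^2+\frac2L\|\Delta h\|_2^2\le\|\Delta w\|_2^2.\tag{10}$$

Starting from $w^0=\mathbf 1_S$, put $w^{i+1}=(w^i)'$ and
$$H_e=\sum_{i=0}^{a-1}h_e(w^i),\qquad g_e(S)=(1-H_e)_+.$$
Clearly $g_e(\emptyset)=1$. If $S$ is small, (9) gives $\|w^a\|_1\le1$. Since $w^i(e)-w^{i+1}(e)\le4a+h_e(w^i)$, we get $|e\cap S|\le4a^2+H_e+1$. This proves (7).

If $|S\triangle S'|\le1$, then (10) gives $\|\Delta w^i\|_2\le1$ and $\|\Delta h(w^i)\|_2\le\sqrt L$ for every $i$. This proves (8).

**Step 3: the terms.** Choose a prime $q\in[p^{1/a^3},2p^{1/a^3}]$. For large $M$ we have $q\ge t$. Let $\mathcal C\subseteq\mathbb F_q^t$ be the Reed–Solomon code given by polynomials of degree less than $2j$. Any $2j$ coordinates of a uniform codeword are independent and uniform. Distinct codewords agree in fewer than $2j\le t/2$ places.

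A string $u\in\mathbb F_q^V$ defines Boolean variables $[u_v=c]$, for $v\in V$ and $c\in\mathbb F_q$. For each edge $e$ and each codeword, form the term whose $t$ variables assert that $u|_e$ equals that codeword. There are $tpq\le M$ variables and $p^2q^{2j}=O(p^{2+12/a})\le M^2$ terms.

Let $\mu_0$ be the uniform distribution of $u$. Under $\mu_e$, let $u|_e$ be a uniform codeword, with the other coordinates independent and uniform.

Consider any term under $\mu_0$, or a term on an edge other than $e$ under $\mu_e$. By (i), it can contain more than $t/2$ ones only if at least $t/4$ independent uniform coordinates take prescribed values. This has probability at most $2^tq^{-t/4}\le2^tp^{-4}$, and there are $O(p^3)$ terms. So, with probability $1-o(1)$, $\mu_0$ gives the first case of the lemma and each $\mu_e$ gives the second.

**Step 4: indistinguishability.** Consider an algorithm making $\nu\le p^{1-1/a}$ queries to $u$. We may use the phase oracle $O|v,b\rangle=\omega^{bu_v}|v,b\rangle$, where $\omega$ is a primitive $q$th root of unity. The states satisfy $\psi_{i+1}=U_iO\psi_i$, with $U_i$ and $\psi_0$ independent of $u$. Expand
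$$\psi_i(u)=\sum_{\sigma\in\mathbb F_q^V}\omega^{\sigma\cdot u}\,\hat\psi_i(\sigma).$$
Only frequencies with $|\operatorname{supp}\sigma|\le i$ occur, and $\sum_\sigma\|\hat\psi_i(\sigma)\|^2=1$.

Call a vector-valued function of $u$ *$e$-light* if each of its frequencies has at most $j$ nonzero coordinates in $e$. Distinct characters of this kind are orthogonal under $\mu_e$, by $2j$-wise independence. An $e$-light function therefore has the same norm in $L^2(\mu_e)$ and $L^2(\mu_0)$.

Let $G_e$ multiply the coefficient at $\sigma$ by $g_e(\sigma):=g_e(\operatorname{supp}\sigma)$. It commutes with all operators independent of $u$. If $P_{v,b}$ projects onto the query $|v,b\rangle$, then
$$(OG_e-G_eO)\psi_i=\sum_{\sigma,v,b}\big(g_e(\sigma)-g_e(\sigma+b\mathbf 1_v)\big)\,\omega^{(\sigma+b\mathbf 1_v)\cdot u}P_{v,b}\hat\psi_i(\sigma).$$
For $i<\nu$ all supports here are small. By (7), a summand vanishes unless $\sigma$ or $\sigma+b\mathbf 1_v$ has fewer than $j$ nonzero coordinates in $e$. The function is thus $e$-light.

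Let $c_{e,i}$ be its common norm. The summands are orthogonal in $L^2(\mu_0)$, so (8) gives $\sum_ec_{e,i}^2\le a^2L$. Averaging over the $p^2$ edges and using Cauchy–Schwarz, we find an edge $e$ with
$$\sum_{i<\nu}c_{e,i}\le\frac{\nu a\sqrt L}p\le at\,p^{-1/(2a)}=o(1).$$

Now $G_e\psi_0=\psi_0$, and
$$\psi_{i+1}-G_e\psi_{i+1}=U_iO(\psi_i-G_e\psi_i)+U_i(OG_e-G_eO)\psi_i.$$
The operator $U_iO$ is unitary for each $u$, so it preserves both norms. Hence $\psi_\nu-G_e\psi_\nu$ has norm $o(1)$ under both $\mu_0$ and $\mu_e$.

If $\Pi$ is the accepting projector, then $\Pi G_e\psi_\nu$ is $e$-light by (7). The acceptance probabilities under $\mu_0$ and $\mu_e$ therefore differ by $o(1)$. By Step 3, the algorithm cannot distinguish the two cases. A Boolean query costs two queries to $u$, so $\Omega(p^{1-1/a})=\Omega(M^{1-8/a})$ Boolean queries are needed. ∎

### C. Tie-free data

*Proof of Theorem 3(b).* Put
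$$T'=\min\Big\{T,\Big\lfloor\frac m{16k}\Big\rfloor\Big\},\qquad M=\Big\lfloor\min\Big\{\frac m{4T'k},\sqrt{\frac m{4T'}}\Big\}\Big\rfloor\ge2.$$
If $M\ge M_0$ and $k\ge2t$, take $T'$ independent copies of the problem in Lemma 3.

Otherwise take $T'$ copies of a simpler problem. It has $G=\lfloor m/(8T'k)\rfloor$ disjoint terms of two variables each. At most one term consists of ones, and all other variables are zero. Its complexity is $\Omega(\sqrt G)$, which is $\Omega(M)$ because $M$ or $k$ is bounded by a constant.

In either case, each copy needs $\Omega(M^{1-\eta})$ queries. Altogether there are at most $m/(4k)$ variables and at most $m/4$ terms.

Create a *block* of $b=\lfloor k/2\rfloor+1\le k$ points for each variable and a *test point* for each term. The remaining points, at least $m/2$ of them, form the *pool*. Encode variable $v$ by a hidden string $z_v$ on the pool. Its weight is $\kappa=\lceil k/2\rceil$ if $v=1$, and $\kappa-1$ if $v=0$. Define base distances as follows:

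- $2$ inside the pool, inside a block, and between block $v$ and a pool point $y$ with $z_v(y)=1$;
- $4$ for every pair containing a test point;
- $3$ otherwise.

For each test point $x$, fix a set $D_x$ of $k$ points spread as evenly as possible over the blocks of its term. Add to the base distances distinct, sufficiently small positive amounts that do not depend on the input. Give the smallest amounts to pairs inside the pool, and the next smallest to the pairs $(x,y)$ with $y\in D_x$.

Every base triangle inequality is strict, since a triangle with one side $4$ has two such sides. The result is therefore a tie-free metric. We compute scores from the base distances, as the perturbation changes these values by an arbitrarily small amount.

A pool point has all its neighbors in the pool, so $r=R=2$. In a block with $v=1$, exactly $(b-1)+\kappa=k$ points lie at distance $2$ from each member, so again $r=R=2$. In a block with $v=0$ there are only $k-1$ such points, so $r=3$. A member of this block has reachability distance $3$ to its $b-1$ block mates and to its last neighbor, and $2$ to its other neighbors. Thus
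$$R=R_0:=2+b/k\in[5/2,3].$$
No pool or block point has a test point as a neighbor, so their scores are at most $3/2$.

A test point has $N(x)=D_x$ and $R(x)=4$. If a fraction $\phi$ of $D_x$ lies in blocks with $v=1$, then
$$\mathrm{LOF}(x)=4\Big(\frac\phi2+\frac{1-\phi}{R_0}\Big).$$
This equals $2$ for a term consisting of ones. For any other term, $\phi\le1/2+t/(2k)\le3/4$ in the first construction and $\phi=0$ in the second. Its score is then at most $1.9$. All density ratios are below $3$.

Detection therefore solves all $T'$ copies, each composed with the weight problem. Each distance depends on at most one hidden bit, so the number of queries is
$$\Omega\big(T'M^{1-\eta}\sqrt{mk}\big)=\Omega\big(m^{-\eta}\min\{m/k,\sqrt{mT'}\}\sqrt{mk}\big).$$
If $T'<T$, then $\sqrt{mT'}=\Omega(m/k)$, so $T'$ may be replaced by $T$. ∎

### D. Access to coordinates

*Proof of Theorem 3(c).* The argument resembles the surjectivity bound of Beame and Machmouchi [23]. Let $m=9l$, and let $f:\{1,\dots,5l\}\to\{1,\dots,2l\}$ be hidden.

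Each point has three labels, the third being its own index. Point $i\le5l$ has first two labels $(f(i),f(i))$. For each value $c\le2l$, two further *anchor* points have first two labels $(c,2l+c)$. Represent a point by concatenating the three corresponding rows of a Hadamard matrix of order between $m$ and $2m$. A query to $O_X$ costs two queries to $f$.

The squared normalized distance is one sixth of the number of differing labels, so (2) holds for a constant $\gamma$. In units of $1/\sqrt6$, points with the same value of $f$ are at distance $1$, as are twin anchors. A point is at distance $\sqrt2$ from the two anchors of its value. All other distances are $\sqrt3$.

In a $0$-input, $l$ values have two preimages and $l$ values have three. Every score is then $1$. In a $1$-input, one value has one preimage, $l-2$ values have two, and $l+1$ values have three. The lone preimage has score $\sqrt2$, and every other score is $1$.

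Relate inputs that differ in one position. A $0$-input has $2l(l-1)$ partners, at most $l-1$ per position. A $1$-input has $3(l+1)$ partners, at most one per position. The adversary bound gives $\Omega(l)=\Omega(m)$. ∎

## V. Conclusion

We have reduced the running time of quantum LOF detection from $\tilde O(km^{3/2}/\varepsilon^2)$ to $\tilde O(m\sqrt{kT}/\varepsilon^2)$. For constant $k$, $T$ and $\varepsilon$ this is nearly linear in $m$, and Theorem 3(c) shows that this exponent cannot be lowered even with direct access to coordinates.

With access through distances, and constant $E$ and $\varepsilon$, the bounds determine the dependence on $m$, $T$ and $k\le m/16$. It is $m\sqrt{kT}$ up to logarithms when ties are allowed. Without ties it is $\min\{m\sqrt{kT},m^{3/2}/\sqrt k\}$ up to $m^{o(1)}$, which rises until $k\approx\sqrt{m/T}$ and falls afterwards.

We have not shown that the dependence on $E$ and $\varepsilon$ is optimal. The metrics in Theorem 3(b) need not be Euclidean, and parts (a) and (b) do not cover algorithms that inspect coordinates. Whether coordinates allow a further speedup for large $k$ or $T$ remains open.

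## References

[1] L. K. Grover, Proc. 28th STOC, 212 (1996).

[2] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[3] M. M. Breunig, H.-P. Kriegel, R. T. Ng, and J. Sander, Proc. ACM SIGMOD, 93 (2000).

[4] E. Aïmeur, G. Brassard, and S. Gambs, Mach. Learn. **90**, 261 (2013).

[5] C. Dürr, M. Heiligman, P. Høyer, and M. Mhalla, SIAM J. Comput. **35**, 1310 (2006).

[6] N. Liu and P. Rebentrost, Phys. Rev. A **97**, 042315 (2018).

[7] M.-C. Guo et al., *Quantum algorithm for unsupervised anomaly detection*, arXiv:2304.08710 (2023).

[8] D. Magano, L. Buffoni, and Y. Omar, *Quantum density peak clustering*, Quantum Mach. Intell. **5** (2023).

[9] G. Sousa and D. Magano, *Quantum algorithms for four problems in density peak clustering*, arXiv:2610.08498 (2026).

[10] M. Wu and C. Jermaine, Proc. KDD (2006); A. Zimek, M. Gaudet, R. Campello, and J. Sander, Proc. KDD (2013).

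[11] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[12] R. Kothari and R. O'Donnell, Proc. SODA (2023), arXiv:2208.07544, Theorem 1.1.

[13] M. Gao, Z. Ji, and Q. Wang, *Quantum approximate k-minimum finding*, preprint (2024).

[14] T. E. Booth, *Unbiased Monte Carlo estimation of the reciprocal of an integral*, Nucl. Sci. Eng. **156**, 403 (2007).

[15] J. Blanchet, Y. Hamoudi, M. Szegedy, and G. Wang, *Quantum speedup of non-linear Monte Carlo problems*, arXiv:2502.05094 (2025).

[16] A. Nayak and F. Wu, Proc. 31st STOC, 384 (1999).

[17] A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002).

[18] P. Høyer, T. Lee, and R. Špalek, Proc. 39th STOC, 526 (2007); for partial functions, S. Kimmel, *Quantum adversary (upper) bound*, arXiv:1101.0797.

[19] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, Proc. 52nd FOCS (2011), arXiv:1011.3020, Theorem 1.1 and Corollary 5.3.

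[20] A. Belovs and A. Rosmanis, *On the power of non-adaptive learning graphs*, Comput. Complex. **23**, 323 (2014).

[21] A. Belovs, *Tight quantum lower bound for k-distinctness*, arXiv:2604.05133 (2026).

[22] J.-J. Moreau, Bull. Soc. Math. France **93**, 273 (1965).

[23] P. Beame and W. Machmouchi, Quantum Inf. Comput. **12**, 670 (2012).
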